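# One Sample Is Worth One Gradient: Limits on Removing the Lipschitz Parameter from (Private) Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowy and Razaviyayn proved excess risk bounds for differentially private stochastic optimization that scale with a raw moment of the gradients instead of the worst-case Lipschitz parameter. A raw moment is at least the Lipschitz parameter $L$ of the population loss, however small the noise. We study how far it can be replaced by a *central* moment $\sigma$.

Their linear-time algorithms require only the *population* loss to be convex and $\beta$-smooth. For this class we show that the dimension-free minimax risk, on a domain of diameter $D$, is
$$\Theta\Big(\min\Big\{\frac{LD}{\sqrt n},\frac{\beta D^2}{n^2}\Big\}+\frac{\sigma D}{\sqrt n}\Big)\qquad\text{for every }0<\sigma\le L.$$
The lower bound holds for all algorithms, including non-private ones that know each sampled loss function completely. Thus the classical *query* lower bounds of convex optimization become *sample* lower bounds under arbitrarily small noise. In contrast, when each loss is convex, we determine the optimal private rate and show that $L$ enters only through a term $LD\,e^{-\Theta(\varepsilon^2n^2/d)}$.

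## 1 Introduction

In stochastic optimization, a learner receives $n$ independent samples from an unknown distribution $\mathcal D$ on $\mathcal X$ and tries to solve
$$\min_{w\in\mathcal W}\big\{F(w):=\mathbb E_{x\sim\mathcal D}f(w,x)\big\}.$$
The *excess risk* of its output $\hat w$ is $\mathbb EF(\hat w)-F^*$, where $F^*=\min_{\mathcal W}F$. Early bounds for differentially private learners scaled with $\sup_{w,x}\|\nabla f(w,x)\|$, which outliers can make huge. Following [WXDX20, KLZ22], Lowy and Razaviyayn [LR22] replaced it by a moment. The precise forms of their linear-time results use
$$r_k=\sup_{w\in\mathcal W}\big(\mathbb E\|\nabla f(w,x)\|^k\big)^{1/k}.$$

This quantity mixes signal with noise. If $L=\sup_w\|\nabla F(w)\|$ and $\sigma$ is the corresponding central moment, then $r_k$ is of order $L+\sigma$. So the bounds remain large for a steep objective even when the gradients are nearly deterministic. Private mean estimators avoid this, since their error is governed by central moments [KSU20].

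The convex results of [LR22] concern two classes. In their Section 4, only $F$ must be convex and smooth. In their Section 5, each $f(\cdot,x)$ is convex. This leads to two questions:

- **Question I:** If only $F$ is convex and smooth, can any algorithm attain their bounds with $\sigma$ in place of $r_k$?
- **Question II:** If each loss is convex, how does the optimal private rate depend on $L$?

Query lower bounds do not answer Question I. A sample specifies a whole function, which the learner may inspect everywhere. Indeed, when $\sigma=0$, one sample determines the minimizers of $F$.

### 1.1 Preliminaries

Norms are Euclidean unless subscripted. The set $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter at most $D$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Fix $2\le k<\infty$ and $0<\sigma\le L$.

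**Assumption 1.** Each $f(\cdot,x)$ is continuously differentiable near $\mathcal W$, and $\nabla F=\mathbb E\nabla f(\cdot,x)$. For every $w\in\mathcal W$,
$$\|\nabla F(w)\|\le L,\qquad \mathbb E\|\nabla f(w,x)-\nabla F(w)\|^k\le\sigma^k .$$

Algorithms know $f$, $\mathcal W$ and all parameters, and have unlimited computation.

An algorithm is **$\rho$-zCDP** [BS16] if replacing one sample changes its output distribution by at most $\rho a$ in Rényi divergence of order $a$, for every $a>1$. We take $\rho=\varepsilon^2/2$ and use three standard facts:

1. Adding Gaussian noise of standard deviation $s/\varepsilon$ to each coordinate of a statistic with $\ell_2$-sensitivity $s$ is $\rho$-zCDP.
2. Running $\rho$-zCDP algorithms adaptively on fixed disjoint batches is $\rho$-zCDP.
3. The outputs on any two data sets of size $n$ have KL divergence at most $\rho n^2$.

### 1.2 Contributions and Related Work

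**A Tight Lower Bound When Only the Population Loss Is Convex (Section 3).** Our main result answers Question I negatively.

**Theorem 1 (Informal; see Theorem 5).** *For every $\sigma>0$, in sufficiently high dimension, every algorithm has excess risk $\Omega(\min\{LD/\sqrt n,\ \beta D^2/n^2\})$ on some problem with convex, $\beta$-smooth $F$.*

This expression is the classical lower bound for $n$ local oracle queries [NY83, GN15]. To our knowledge, it was not known for learners that see whole sample functions. The lower bounds of [LR22] have noise as large as $r_k$ and do not involve $\beta$. Recent work on variance-dependent rates supports its $\sqrt{\beta/\mu}$ sample size requirement, for $\mu$-strongly convex $F$, by the oracle bound for first-order methods [JP26]. The two models can differ greatly: for finding stationary points with convex losses, access to whole functions reduces the dependence on $\beta$ from polynomial to polylogarithmic [FSS+19].

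Our population loss is a smoothed Nemirovski function, as in [GN15]. The use of encryption to restrict a learner comes from adaptive data analysis [HU14, SU15], where the adversary is interactive. Here the loss is fixed in advance, and its gradient must be accurate at every point. The new ingredient is a system of keys indexed by nested random sets, in which each step along the Nemirovski chain needs another sample. We also use polynomial secret sharing and authentication [Sha79, WC81].

Our dimension is extremely large, so the result concerns dimension-free guarantees. It rules out improvements that, like the bounds of [LR22], depend on $(d,\varepsilon)$ only through $\sqrt d/\varepsilon$ and hold for all $\varepsilon\le\sqrt d$. It adds nothing when $\varepsilon$ is constant.

**The Optimal Private Rate for Convex Losses (Section 4).** Our answer to Question II covers all $\varepsilon\le\sqrt d$.

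**Theorem 2 (Informal; see Theorem 11).** *If each loss is convex, the minimax $\frac{\varepsilon^2}{2}$-zCDP excess risk for $n\ge\sqrt d/\varepsilon$ is of order*
$$\frac{\sigma D}{\sqrt n}+\sigma D\Big(\frac{\sqrt d}{\varepsilon n}\Big)^{1-1/k}+LD\,e^{-\Theta(\varepsilon^2n^2/d)}.$$

The best previous bounds for private heavy-tailed optimization [ALT24, Low26a, Low26b] scale with raw moments of $\sup_w\|\nabla f(w,x)\|$, which are at least $L$. Our algorithm combines localization [FKT20, ALT24], Lipschitz extensions [Low26a], coarse-to-fine estimation [KSU20], and the kernel mechanism of [HRW13]. It also uses the fact that the distance between regularized empirical and population minimizers depends only on the noise [FSS+19, LT24]. The lower bounds in Theorem 2 are standard, and our contribution is the matching upper bound.

The two classes are far apart. At $\varepsilon=\sqrt d$ and $L\gg\sigma$, excess risk $\sigma D$ takes $O(\sqrt{\log(L/\sigma)})$ samples with convex losses. It can take $\Omega(L^2/\sigma^2)$ samples when only $F$ is convex.

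## 2 Building Blocks

The proofs for Sections 2 and 3 that are not given in place appear in Appendix A.

Put $T=n+1$ and $\delta=1/(12T^{3/2})$. For $y\in\mathbb R^T$, define
$$\phi(y)=\max_{\theta\ge0,\ \sum_t\theta_t=1}\Big\{-\sum_{t=1}^T\theta_t(y_t+2\delta t)-\frac\delta2\|\theta\|^2\Big\},$$
and let $\theta(y)$ be the maximizer.

**Lemma 3.**

(a) *$\phi$ is convex, $1$-Lipschitz and $1/\delta$-smooth, with $\nabla\phi=-\theta$.*

(b) *$\phi(y)\ge-y_T-\frac1{4\sqrt T}$ for all $y$, and $\phi(T^{-1/2},\dots,T^{-1/2})\le-\frac1{\sqrt T}$.*

(c) *If $y\ge0$ and $y_s\le\delta$, then $\theta(y)$ is supported on $[s]$ and is determined by $y_1,\dots,y_s$.*

Next, fix $p\in(0,1/2]$ and an integer $N$. Set $p_1=p$ and $p_{t+1}=p_t^4$. Let $P_t$ be the law of a subset of $[N]$ that contains each element independently with probability $p_t$. Write $\mathbb E_t$ for expectation under $P_t$ and $\|\cdot\|_t$ for the norm of $L^2(P_t)$.

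For $i\in[N]$, define a law $Q_t^i$ on pairs $(A,B)$ as follows. Draw $A\sim P_t$ conditioned on $i\in A$. Form $B$ by keeping each element of $A\setminus\{i\}$ independently with probability $p_{t+1}/p_t$. Then $B$ has law $P_{t+1}$ conditioned on $i\notin B$.

**Lemma 4.** *For real functions $g,h$ on the subsets of $[N]$:*

(a) *$|\mathbb E_t[g\mid i\in A]|\le\|g\|_t/\sqrt{p_t}$ and $|\mathbb E_t[g\mid i\notin A]-\mathbb E_tg|\le\sqrt{2p_t}\,\|g\|_t$.*

(b) *$\sum_{i=1}^N(\mathbb E_t[g\mid i\in A]-\mathbb E_tg)^2\le\|g\|_t^2/p_t$.*

(c) *$|\mathrm{Cov}_{Q_t^i}(g(A),h(B))|\le2p_t\|g\|_t\|h\|_{t+1}$.*

Thus $B$ is always a proper subset of $A$, yet functions of the two sets are almost uncorrelated. The first property will limit the learner, and the second will keep the gradient noise small.

## 3 Excess Risk Lower Bounds for (Strongly) Convex Population Losses

**Theorem 5.** *Let $n\ge1$ and $\beta,D>0$. There are a dimension $d$, a domain $\mathcal W$ of diameter $D$, a finite set $\mathcal X$ and a loss $f$ with the following property. For every algorithm, some distribution satisfies Assumption 1, has convex and $\beta$-smooth $F$, and gives*
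$$\mathbb EF(\hat w)-F^*\ge\min\Big\{\frac{LD}{6\sqrt{n+1}},\ \frac{\beta D^2}{96(n+1)^2}\Big\}.$$
*If $\beta/\mu\ge49(n+1)^2$ and $L$ is unrestricted, the same statement holds with $\mu$-strongly convex $F$ and lower bound $\mu D^2/4$.*

**Remark 6 (Tightness).** Without privacy, projected SGD has excess risk $O((L+\sigma)D/\sqrt n)$. Accelerated SGD has excess risk $O(\beta D^2/n^2+\sigma D/\sqrt n)$ [Lan12]. Linear losses give the classical lower bound $\Omega(\sigma D/\sqrt n)$ [NY83]. Together with Theorem 5, these give the minimax rate stated in the abstract.

In the analysis of the accelerated algorithm of [LR22, Appendix F.1], $r_2$ serves only to bound the variance of a clipped gradient. Clipping is $1$-Lipschitz, so that variance is at most $\sigma^2$. With $n$ iterations, the $\varepsilon$-independent part of their bound therefore becomes $\beta D^2/n^2+\sigma D/\sqrt n$. Theorem 5 shows that the first term cannot be dropped. Likewise, no strongly convex bound that vanishes with $\sigma$ can hold unless $\beta/\mu\lesssim n^2$.

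### 3.1 The Hard Instance

The main ideas are:

1. *Each hidden direction is made of many secrets*, one for each set $B\subseteq[N]$.
2. *A sample has a label $i$ and withholds the secrets with $i\in B$.* These have little weight, so omitting them barely changes the gradient.
3. *A sample encrypts the next direction under exactly the secrets it withholds.* A point fixed before the sample is drawn usually supplies those keys whenever the next direction is needed. A point built from that sample does not.

**Secrets.** Let $\mathbb F$ be a finite field. Set $\ell_T=1$ and $\ell_t=n+2^N\ell_{t+1}$ for $t<T$. Let $\mathcal K_t$ be the set of polynomials over $\mathbb F$ of degree less than $\ell_t$. For $t<T$ and $z\in\mathcal K_t$, split the coefficients of degree at least $n$ into $2^N$ disjoint blocks
$$\mathrm{pad}_B(z)\in\mathcal K_{t+1},\qquad B\subseteq[N].$$
An instance is a collection $\pi$ of secrets $\pi_{t,B}\in\mathcal K_t$, for $t\in[T]$ and $B\subseteq[N]$.

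**Population loss.** Index the coordinates of $\mathbb R^d$ by triples $(t,B,z)$ with $z\in\mathcal K_t$. Define
$$\mathcal W_0=\{w\ge0:\|w\|\le1\},\qquad u_t=\sum_B\sqrt{P_t(B)}\;e_{(t,B,\pi_{t,B})},$$
$$G_\pi(w)=\phi\big(\langle u_1,w\rangle,\dots,\langle u_T,w\rangle\big).$$
The $u_t$ are orthonormal and nonnegative. The set $\mathcal W_0$ has diameter $\sqrt2$.

**Records.** A random *record* $x$ contains an independent uniform label $i\in[N]$ and point $\zeta\in\mathbb F$, together with:

- the secrets $\pi_{1,B}$ with $i\notin B$;
- the tags $\pi_{t,A}(\zeta)$, for all $t<T$ and all $A$;
- the ciphertexts $c_{t,A,B}=\pi_{t+1,B}+\mathrm{pad}_B(\pi_{t,A})$, for all $t<T$ and all $B\subset A$ with $i\in A\setminus B$.

**Loss of a record.** Put $z_0=\delta^2/32$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\delta/8]$ and $1$ on $[\delta/4,\infty)$. Fix a smooth $\chi\ge z_0/2$ with $\chi(s)=s$ for $s\ge z_0$. Write $\bar w(t,B,z)=w(t,B,z)/\sqrt{P_t(B)}$.

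A record *accepts* $(t,A,z)$ if $z(\zeta)$ equals its tag for $(t,A)$. For $t<T$, define
$$Z_t(w)=\mathbb E_{(A,B)\sim Q_t^i}\sum_{z\text{ accepted}}\psi\big(\bar w(t,A,z)\big),$$
$$Y_t(w)=\mathbb E_{(A,B)\sim Q_t^i}\sum_{z\text{ accepted}}\psi\big(\bar w(t,A,z)\big)\;\bar w\big(t+1,\,B,\,c_{t,A,B}-\mathrm{pad}_B(z)\big).$$
Finally, set
$$\hat y_1=\mathbb E_1\big[\bar w(1,B,\pi_{1,B})\mid i\notin B\big],\qquad \hat y_{t+1}=\frac{Y_t}{\chi(Z_t)},\qquad f_0(w,x)=\phi(\hat y_1,\dots,\hat y_T).$$
This function is continuously differentiable on $\mathbb R^d$. It depends on $\pi$ only through the record.

### 3.2 Analysis of the Hard Instance

**Proposition 7 (Secrecy).** *If the secrets are independent and uniform, then $n$ random records are jointly independent of $u_T$.*

**Proposition 8 (Accuracy).** *For every $\tau>0$ there are $p$ and $N$ such that, for all sufficiently large $\mathbb F$, all $\pi$ and all $w\in\mathcal W_0$,*
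$$\mathbb E_x\|\nabla f_0(w,x)-\nabla G_\pi(w)\|^k\le\tau^k.$$

*Proof of Theorem 5.* We first remove the bias. Let $\bar G_\pi$ be the expected loss of a record. By Proposition 8, $\|\nabla\bar G_\pi-\nabla G_\pi\|\le\tau$ on $\mathcal W_0$. For each $\pi$, add a data point $\star_\pi$ with
$$f_0(\cdot,\star_\pi)=G_\pi+(2n-1)(G_\pi-\bar G_\pi).$$
Let $\mathcal D_\pi$ return $\star_\pi$ with probability $1/(2n)$, and a random record otherwise. Its population loss is exactly $G_\pi$. Its central $k$-th gradient moment is at most $(2n\tau)^k$.

Draw $\pi$ uniformly and take $|\mathbb F|\ge16T$. With probability at least $1/2$, independently of $\pi$, all $n$ samples are records. Conditionally on this event, Proposition 7 shows that $\hat w$ is independent of $u_T$. Hence, conditionally,
$$\mathbb E\langle u_T,\hat w\rangle\le\|\mathbb Eu_T\|=|\mathbb F|^{-1/2}\le\frac1{4\sqrt T}.$$
The point $T^{-1/2}\sum_tu_t$ lies in $\mathcal W_0$, and excess loss is nonnegative. Lemma 3(b) therefore gives
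$$\mathbb E\big[G_\pi(\hat w)-G_\pi^*\big]\ge\frac12\Big(1-\frac14-\frac14\Big)\frac1{\sqrt T}=\frac1{4\sqrt T}.\tag{1}$$
So (1) holds for some fixed $\pi$.

Now put $R=D/\sqrt2$ and $\mathcal W=R\,\mathcal W_0$. For the convex claim, take
$$f(w,x)=\gamma Rf_0(w/R,x),\qquad\gamma=\min\{L,\ \beta R\delta\},\qquad\tau=\frac{\sigma}{2n\gamma}.$$
By Lemma 3(a), Assumption 1 holds and $F$ is convex and $\beta$-smooth. By (1), the excess risk is at least $\gamma R/(4\sqrt T)$, which implies the stated bound.

For the strongly convex claim, take $\gamma=4\mu R\sqrt T$ instead and add $\frac\mu2\|w\|^2$ to every loss. The smoothness parameter is at most $48\mu T^2+\mu\le\beta$. The added term lies in $[0,\mu R^2/2]$, so the excess risk is at least $\mu R^2-\mu R^2/2=\mu D^2/4$. ∎

**Remark 9 (Uniform smoothness excludes the example).** The works [WXDX20, KLZ22] assume that every loss is $\beta_f$-smooth, and [LR22] drop this assumption. Under it, Theorem 5 fails. Run $m$ projected gradient steps of size $1/\beta_f$ on $F$ and on one sample, from the same starting point. The iterates for $F$ are deterministic, so the expected distances between the two runs satisfy $a_{j+1}\le2a_j+\sigma/\beta_f$. One sample thus gives excess risk at most $\beta_fD^2/m+2^mL\sigma/\beta_f$. For a suitable $m$, this tends to zero with $\sigma$.

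## 4 Optimal Algorithm for Convex Losses

Write $q=\sqrt d/\varepsilon$. For a center $v\in\mathcal W$ and $\lambda>0$, Algorithm 1 estimates the population proximal point
$$w_\lambda=\arg\min_{w\in\mathcal W}\Big\{F(w)+\frac\lambda2\|w-v\|^2\Big\}.$$
A coarse estimate of $w_\lambda$ lets us subtract the mean gradient before truncating. The truncation level then depends on $\sigma$ rather than $L$.

> **Algorithm 1: Private Proximal Step** (input: $v,\lambda,C$ and $2m$ samples)
>
> 1. For $i\le m$, compute $y_i=\arg\min_{w\in\mathcal W}\{f(w,x_i)+\frac\lambda2\|w-v\|^2\}$.
> 2. Put $h=C/(34\lambda)$. Let $\mathcal N$ be a maximal $h$-separated subset of $\mathcal W$. Let $\Phi$ be a feature map with $\langle\Phi(y),\Phi(y')\rangle=e^{-\|y-y'\|^2/(64h^2)}$.
> 3. Project $\frac1m\sum_{i\le m}\Phi(y_i)$ onto the span of $\Phi(\mathcal N)$. Add Gaussian noise of standard deviation $2/(m\varepsilon)$ per coordinate, and call the result $\Xi$. Let $z\in\mathcal N$ maximize $\langle\Xi,\Phi(z)\rangle$.
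> 4. For $i>m$, define $g_i(w)=\min_{y\in\mathcal W}\{f(y,x_i)+\lambda\langle z-v,y\rangle+C\|w-y\|\}$.
> 5. Let $\tilde w$ minimize $\frac1m\sum_{i>m}g_i(w)+\frac\lambda2\|w-z\|^2$ over $\mathbb R^d$.
> 6. Add Gaussian noise of standard deviation $2C/(\lambda m\varepsilon)$ per coordinate to $\tilde w$. Output the projection $w^+$ of the result onto $\mathcal W$.

**Lemma 10.** *If each loss is convex, Algorithm 1 is $\frac{\varepsilon^2}2$-zCDP. Under Assumption 1, for $C\ge272\sigma$,*
$$\begin{aligned}\mathbb E\|w^+-w_\lambda\|^2\le{}&\frac1{\lambda^2}\Big[\frac{9\sigma^2}m+16\sigma^2\Big(\frac{2\sigma}C\Big)^{2k-2}+\frac{4C^2q^2}{m^2}\Big]\\&+D^2\Big[\Big(\frac{136\sigma}C\Big)^{m/2}+2\Big(1+\frac{68\lambda D}C\Big)^de^{-m^2\varepsilon^2/200}\Big].\end{aligned}$$

Running this step on disjoint batches, with rapidly increasing $\lambda$, gives the following result. Both proofs are in Appendix B.

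**Theorem 11.** *Let $\varepsilon\le\sqrt d$, and define*
$$E(c)=\frac{\sigma D}{\sqrt n}+\sigma D\min\{1,q/n\}^{1-1/k}+LD\,e^{-cn^2/q^2}.$$
*For convex losses satisfying Assumption 1, some $\frac{\varepsilon^2}2$-zCDP algorithm has excess risk $\lesssim E(c_0)$, where $c_0>0$ is an absolute constant. For $d\ge40$, every $\frac{\varepsilon^2}2$-zCDP algorithm has worst-case excess risk $\gtrsim E(1)$ on this class.*

## 5 Concluding Remarks and Open Questions

With convex losses, central moments can replace the raw moments of [LR22] at an exponentially small and unavoidable cost. With only a convex population loss they cannot: in the dimension-free minimax sense, a whole sample function is no more useful than one stochastic gradient.

Two limitations remain. Our parameter choices make the dimension in Theorem 5 a tower of four exponentials in $n$, and we do not determine the smallest dimension that suffices. Also, Algorithm 1 searches an exponentially large net, so Theorem 11 makes no claim about running time.

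## A Details and Proofs for Sections 2 and 3: Lower Bounds

### A.1 Building Blocks

*Proof of Lemma 3.* (a) The function $\phi$ is a maximum of affine functions with a unique maximizer. So it is convex and $\nabla\phi=-\theta$. Moreover, $\theta(y)$ is the projection of $(-y_t/\delta-2t)_{t\le T}$ onto the simplex. It therefore has norm at most $1$ and is $1/\delta$-Lipschitz.

(b) For the first inequality, take $\theta=e_T$ and use $2\delta T+\delta/2\le3\delta T=1/(4\sqrt T)$. The second is immediate from the definition.

(c) Suppose $\theta_j>0$ for some $j>s$. Moving weight from $j$ to $s$ cannot increase the objective, so
$$y_j+2\delta j+\delta\theta_j\le y_s+2\delta s+\delta\theta_s\le2\delta(s+1).$$
The left side exceeds $2\delta(s+1)$, a contradiction. Hence $\theta(y)$ is the maximizer over the face indexed by $[s]$, a problem that involves only $y_1,\dots,y_s$. ∎

*Proof of Lemma 4.* (a) Apply Cauchy–Schwarz, using
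$$\Big\|\frac{\mathbf 1\{i\in A\}}{p_t}\Big\|_t^2=\frac1{p_t},\qquad\Big\|\frac{\mathbf 1\{i\notin A\}}{1-p_t}-1\Big\|_t^2=\frac{p_t}{1-p_t}\le2p_t .$$

(b) The functions $\mathbf 1\{i\in A\}/p_t-1$, for $i\in[N]$, are orthogonal and have squared norm at most $1/p_t$. Apply Bessel's inequality.

(c) This is the tensorization of maximal correlation [Wit75]. Under $Q_t^i$, the pairs $(\mathbf 1\{j\in A\},\mathbf 1\{j\in B\})$ for $j\ne i$ are independent. Each has correlation
$$\varrho=\sqrt{\frac{p_{t+1}(1-p_t)}{p_t(1-p_{t+1})}}\le p_t^{3/2}.$$
Products of standardized indicators give orthonormal bases $\{\varphi_I(A)\}$ and $\{\varphi'_I(B)\}$, indexed by $I\subseteq[N]\setminus\{i\}$. They satisfy $\mathbb E\varphi_I\varphi'_J=\varrho^{|I|}\mathbf 1\{I=J\}$. Expanding $g$ and $h$ and applying Cauchy–Schwarz gives
$$|\mathrm{Cov}(g,h)|\le\varrho\sqrt{\mathbb E_{Q_t^i}g^2\;\mathbb E_{Q_t^i}h^2}\le p_t^{3/2}\cdot\frac{\|g\|_t}{\sqrt{p_t}}\cdot\sqrt2\,\|h\|_{t+1}.\qquad∎$$

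### A.2 Secrecy

*Proof of Proposition 7.* Condition on the labels and evaluation points, which are independent of $\pi$. Let $S$ be the set of labels, so $|S|\le n$. Call $\pi_{t,B}$ *hidden* if $|S\setminus B|<t$, and *exposed* otherwise. We need three observations.

- Every secret written directly in a record is exposed.
- Every secret of level $T=n+1$ is hidden.
- An observed ciphertext of a hidden secret has a hidden key. Indeed, if $c_{t,A,B}$ is observed, then $B\subset A$ and $A\setminus B$ meets $S$. So $|S\setminus A|\le|S\setminus B|-1$.

Let $V_t$ consist of the exposed secrets of all levels, and the observed tags and ciphertexts whose first index is less than $t$. We claim that, given $V_t$, the hidden secrets of levels $t,\dots,T$ are independent and uniform. This is clear for $t=1$.

Assume the claim for some $t<T$, and condition on $V_t$. The level-$t$ tags evaluate each polynomial at no more than $n$ distinct points. For a hidden polynomial, the $n$ lowest coefficients are uniform. By interpolation, these evaluations are uniform whatever its other coefficients are. So after we also condition on these tags, the pads of the hidden level-$t$ secrets remain jointly uniform. They also remain independent of the hidden secrets of higher levels.

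Each pad occurs in at most one ciphertext $c_{t,A,B}$, although several records may repeat that ciphertext. The ciphertexts with hidden keys are therefore jointly uniform and independent of the hidden secrets of higher levels. By the third observation, the observed ciphertexts with exposed keys are functions of $V_t$. This proves the claim for $t+1$.

The records are a function of $V_T$. Given $V_T$, all level-$T$ secrets are independent and uniform, and they determine $u_T$. ∎

### A.3 Accuracy

*Proof of Proposition 8.* Fix $\pi$ and $w\in\mathcal W_0$. The letter $K$ denotes constants that depend only on $T$ and on the fixed functions $\psi,\chi$. Put
$$a_t(B)=\bar w(t,B,\pi_{t,B}),\qquad y_t=\langle u_t,w\rangle=\mathbb E_ta_t .$$
The linear map $w\mapsto a_t\in L^2(P_t)$ has norm at most $1$. In particular, $\|a_t\|_t\le1$.

**Step 1: The loss with only true keys.** Let $f^i$ be the function obtained from a record with label $i$ by keeping only the terms $z=\pi_{t,A}$ in $Z_t$ and $Y_t$. These terms are always accepted, and they decrypt correctly. In Steps 1 and 2, $Z_t$, $Y_t$ and $\hat y_t$ refer to $f^i$. Define
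$$\tilde y_t=\mathbb E_t[a_t\mid i\notin B],\qquad\Gamma_t=\mathrm{Cov}_{Q_t^i}\big(\psi(a_t(A)),\,a_{t+1}(B)\big).$$
Then
$$Z_t=\mathbb E_t[\psi(a_t)\mid i\in A]\in[0,1],\qquad\hat y_1=\tilde y_1,\qquad\hat y_{t+1}=\frac{Z_t\tilde y_{t+1}+\Gamma_t}{\chi(Z_t)}.\tag{2}$$

The map $w\mapsto\psi(a_t)\in L^2(P_t)$ takes values of norm at most $1$, and its derivative has norm at most $\|\psi'\|_\infty$. Parts (a) and (c) of Lemma 4, with the product rule for the bilinear covariance, give
$$|\tilde y_t-y_t|+\|\nabla\tilde y_t-u_t\|\le K\sqrt p,\qquad\|\nabla Z_t\|\le\frac K{\sqrt{p_t}},\qquad|\Gamma_t|+\|\nabla\Gamma_t\|\le Kp_t.\tag{3}$$
Since $\nabla f^i=-\sum_t\theta_t(\hat y)\nabla\hat y_t$ and $\chi\ge z_0/2$, every label satisfies
$$\|\nabla f^i(w)-\nabla G_\pi(w)\|\le K/\sqrt{p_T}.\tag{4}$$
This bound does not depend on $N$.

**Step 2: Most labels give an accurate gradient.** Call $i$ *typical* if $|Z_t-\mathbb E_t\psi(a_t)|<z_0$ for all $t<T$. By Lemma 4(b), at most $T/(p_Tz_0^2)$ labels are atypical.

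Fix a typical label. Let $s$ be the first index with $y_s\le\delta/2$, or $s=T$ if there is none. For $t<s$, Cauchy–Schwarz gives
$$\delta/2<y_t\le\delta/4+\sqrt{P_t(a_t\ge\delta/4)}.$$
So $\mathbb E_t\psi(a_t)\ge\delta^2/16=2z_0$, and hence $Z_t>z_0$. Near $w$, equation (2) then reads $\hat y_{t+1}=\tilde y_{t+1}+\Gamma_t/Z_t$. By (3),
$$\Big|\frac{\Gamma_t}{Z_t}\Big|+\Big\|\nabla\frac{\Gamma_t}{Z_t}\Big\|\le K\Big(p_t+\frac{p_t}{\sqrt{p_t}}\Big)\le K\sqrt p .$$
Therefore
$$|\hat y_t-y_t|+\|\nabla\hat y_t-u_t\|\le K\sqrt p\qquad\text{for all }t\le s.\tag{5}$$

Take $p$ so small that the right side of (5) is at most $\delta/2$. Both $y$ and $\hat y$ are nonnegative, because $w\ge0$. If $s<T$, then $y_s,\hat y_s\le\delta$. By Lemma 3(c), both $\theta(y)$ and $\theta(\hat y)$ are then supported on $[s]$, and
$$\theta(\hat y)=\theta(\hat y_1,\dots,\hat y_s,y_{s+1},\dots,y_T).$$
These conclusions are trivial if $s=T$. Lemma 3(a) and (5) now give
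$$\|\nabla f^i(w)-\nabla G_\pi(w)\|\le\max_{t\le s}\|\nabla\hat y_t-u_t\|+\|\theta(\hat y)-\theta(y)\|\le K\sqrt p.\tag{6}$$

**Step 3: False keys rarely matter.** Call a coordinate *heavy* if $\bar w(t,A,z)\ge\delta/8$. Since $\|w\|\le1$, the number of heavy coordinates is at most
$$H=\frac{64}{\delta^2\min_{t,A}P_t(A)}.$$
For every other coordinate, the factor $\psi(\bar w(t,A,z))$ vanishes on a neighborhood of $w$.

Two distinct polynomials in $\mathcal K_t$ agree at fewer than $\ell_1$ points. So, except with probability $H\ell_1/|\mathbb F|$ over $\zeta$, no heavy coordinate with $z\ne\pi_{t,A}$ is accepted. In that case $f_0(\cdot,x)=f^i$ near $w$.

For any record, at most $H2^N$ terms of each $Z_t$ and $Y_t$ are nonzero near $w$. The value and gradient of each term are bounded in terms of $T,p,N$ alone. So the same is true of $\|\nabla f_0(w,x)\|$. Neither $H$ nor $\ell_1$ depends on $\mathbb F$. The exceptional event thus contributes at most $M/|\mathbb F|$ to the $k$-th moment, where $M$ depends only on $T,k,p,N$.

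**Step 4: Choice of parameters.** Combining (4), (6) and Step 3,
$$\mathbb E_x\|\nabla f_0(w,x)-\nabla G_\pi(w)\|^k\le(K\sqrt p)^k+\frac{T}{Np_Tz_0^2}\Big(\frac K{\sqrt{p_T}}\Big)^k+\frac M{|\mathbb F|}.$$
The right side does not depend on $w$ or $\pi$. Choose $p$, then $N$, then $\mathbb F$, so that each term is at most $\tau^k/3$. ∎

## B Details and Proofs for Section 4: Convex Losses

### B.1 The Private Proximal Step

*Proof of Lemma 10.* We use the following fact: if a $\lambda$-strongly convex function has a subgradient $g$ at $w$, then its minimizer is within $\|g\|/\lambda$ of $w$.

**Privacy:** The feature vectors have unit norm, so their projected average has sensitivity at most $2/m$. Each $g_i$ is convex and $C$-Lipschitz. So, given $z$, the point $\tilde w$ has sensitivity at most $2C/(\lambda m)$. The two Gaussian releases use disjoint samples.

**Accuracy of $z$:** Put $\xi_i=\nabla f(w_\lambda,x_i)-\nabla F(w_\lambda)$. Convexity and the optimality of $w_\lambda$ give
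$$f(y,x_i)\ge f(w_\lambda,x_i)+\langle\lambda(v-w_\lambda)+\xi_i,\ y-w_\lambda\rangle\qquad\text{for all }y\in\mathcal W.\tag{7}$$
Hence $\|y_i-w_\lambda\|\le\|\xi_i\|/\lambda$. This exceeds $h$ with probability at most $(34\sigma/C)^2$. By a union bound over subsets, at least $3m/4$ of the $y_i$ lie within $h$ of $w_\lambda$, except with probability $(136\sigma/C)^{m/2}$.

On that event, the net point nearest to $w_\lambda$ has noiseless score at least $\frac34e^{-1/16}>0.7$. Every net point farther than $17h$ from $w_\lambda$ has noiseless score at most $\frac14+e^{-4}<0.27$. Since $|\mathcal N|\le(1+2D/h)^d$, the noise changes every score by at most $0.2$, except with probability
$$2(1+68\lambda D/C)^de^{-m^2\varepsilon^2/200}.$$
The two failure events account for the second line of the bound. Outside them, $b:=\lambda(z-w_\lambda)$ has norm at most $17h\lambda=C/2$.

**Accuracy of $w^+$:** Condition on such a $z$, and let $i>m$. If $\|\xi_i\|\le C/2$, then $\|b+\xi_i\|\le C$, so $C\|w-y\|\ge\langle b+\xi_i,w-y\rangle$. Together with (7), this shows that $b+\xi_i\in\partial g_i(w_\lambda)$. In this case put $\xi_i'=\xi_i$.

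Otherwise, let $b+\xi_i'$ be the least-norm element of $\partial g_i(w_\lambda)$. Then $\|\xi_i'\|\le3C/2\le3\|\xi_i\|$.

The $\xi_i'$ are i.i.d. Since $\mathbb E\xi_i=0$, they satisfy
$$\mathbb E\|\xi_i'\|^2\le9\sigma^2,\qquad\|\mathbb E\xi_i'\|\le4\,\mathbb E\big[\|\xi_i\|\mathbf 1\{\|\xi_i\|>C/2\}\big]\le4\sigma(2\sigma/C)^{k-1}.$$
The objective in line 5 has the subgradient $\frac1m\sum_{i>m}\xi_i'$ at $w_\lambda$. Thus
$$\lambda^2\,\mathbb E\|\tilde w-w_\lambda\|^2\le9\sigma^2/m+16\sigma^2(2\sigma/C)^{2k-2}.$$
The final noise adds $4C^2q^2/(\lambda m)^2$ to the mean squared error, and projection does not increase it. ∎

### B.2 The Optimal Rate

*Proof of Theorem 11.* For the upper bound, rescale so that $\sigma=D=1$, and fix $0<\alpha<L$.

**Algorithm and privacy:** For $j\ge0$, put $t_j=(3/2)^j-1$ and $R_j=2^{-t_j}$. Let $J$ be the first index with $R_J\le\alpha/L$. For $1\le j\le J$, set
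$$\lambda_j=\frac{\alpha2^{-j}}{R_{j-1}^2},\qquad\gamma_j=\lambda_jR_j=\alpha\,2^{t_j/3-j-2/3},\qquad C_j=272\max\{\gamma_j,\gamma_j^{-1/(k-1)}\},$$
$$m_j=\Big\lceil K_0\Big(\gamma_j^{-2}+q\gamma_j^{-k/(k-1)}+q\sqrt{1+t_j}+\frac{1+t_j}{1+\log_2^+\gamma_j}\Big)\Big\rceil .$$
Here $K_0$ is a large absolute constant and $\log^+=\max\{0,\log\}$.

Start at any $w_0\in\mathcal W$. Obtain $w_j$ by running Algorithm 1 with inputs $w_{j-1},\lambda_j,C_j$ on $2m_j$ fresh samples, and output $w_J$. The batches are disjoint, so this is $\frac{\varepsilon^2}2$-zCDP.

**Excess risk:** We check that each of the five terms in Lemma 10 is at most $R_j^2/5$.

1. The first uses $m_j\ge K_0\gamma_j^{-2}$.
2. The second uses $C_j\ge272\gamma_j^{-1/(k-1)}$.
3. The third uses $C_j/\gamma_j\le272(1+\gamma_j^{-k/(k-1)})$.
4. The fourth is at most $(2\max\{1,\gamma_j\})^{-m_j/2}$, which the last summand of $m_j$ controls.
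5. The fifth uses $1+68\lambda_j/C_j\le2^{1+t_j}$ and $m_j^2\varepsilon^2\ge K_0^2d(1+t_j)$.

Let $w_j^*$ be the population proximal point in phase $j$, and let $w_0^*$ minimize $F$. Then $\mathbb E\|w_j-w_j^*\|^2\le R_j^2$ for $0\le j\le J$. By the definition of $w_j^*$,
$$F(w_j^*)\le F(w_{j-1}^*)+\tfrac{\lambda_j}2\|w_{j-1}^*-w_{j-1}\|^2 .$$
Summing over $j$ and using that $F$ is $L$-Lipschitz gives
$$\mathbb EF(w_J)-F^*\le\sum_{j=1}^J\tfrac12\lambda_jR_{j-1}^2+LR_J\le2\alpha .$$

**Sample size:** We have $\sum_j\gamma_j^{-s}\lesssim\alpha^{-s}$ uniformly in $s\in[1,2]$, and $\sum_{j\le J}\sqrt{1+t_j}\lesssim\sqrt{1+\ln(L/\alpha)}$.

For the last summand of $m_j$, note that $\log_2\gamma_j\ge t_j/4-\Lambda$, where $\Lambda=\log_2^+(1/\alpha)+O(1)$. So this summand is at most $8$ once $t_j\ge8\Lambda$. Its earlier values total $O(\Lambda)$, because $1+t_j$ grows geometrically. Since $q\ge1$, the number of samples used is at most
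$$K_1\Big(\alpha^{-2}+q\alpha^{-k/(k-1)}+q\sqrt{1+\ln(L/\alpha)}\Big)$$
for an absolute constant $K_1$. This is at most $n$ when
$$\alpha=\max\Big\{\sqrt{3K_1/n},\ (3K_1q/n)^{1-1/k},\ L\,e^{1-(n/(3K_1q))^2}\Big\}.$$
If this $\alpha$ is at least $L$, or if $n\le q$, output any fixed point instead; its excess risk is at most $L$. In every case the excess risk is $\lesssim E(c_0)$ with $c_0=(3K_1)^{-2}$.

**Lower bound:** We use [LR22, Section 3 and Appendix E], which builds on [KLZ22]. For $d\ge40$, $n>7202$ and $\rho\le d$, linear losses with raw $k$-th gradient moment at most $r^k$ force every $\rho$-zCDP algorithm to have excess risk
$$\gtrsim rD\Big(n^{-1/2}+\min\big\{1,\sqrt d/(\sqrt\rho\,n)\big\}^{1-1/k}\Big).$$
With $r=\sigma/2$, these instances satisfy Assumption 1. Smaller $n$ affects only the constants, since an algorithm may ignore samples. This gives the first two terms of $E(1)$.

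The third term follows from a packing argument as in [BS16]. Let $\mathcal W$ be a ball of radius $D/2$, and put $r=\frac D2e^{-2-n^2/q^2}$. Then $\mathcal W$ contains an $r$-separated set $\mathcal P$ with $\ln|\mathcal P|\ge2d+\varepsilon^2n^2$. Take
$$f(w,x)=L\sqrt{\|w-x\|^2+r^2},$$
and let $\mathcal D$ be the point mass at a uniformly chosen $x\in\mathcal P$. Assumption 1 holds.

Any two output distributions have KL divergence at most $\varepsilon^2n^2/2$. By Fano's inequality, $\|\hat w-x\|\ge r/2$ with probability at least $1/2$. The excess risk is therefore at least
$$\tfrac12\big(\sqrt{5/4}-1\big)Lr\gtrsim LD\,e^{-n^2/q^2}.\qquad∎$$
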